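# Exponential Query Lower Bounds for Learning Visibly One-Counter Automata with Small Conjectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin's algorithm learns a regular language without ever proposing an automaton larger than the minimal one. We show that this is impossible for visibly one-counter automata with polynomially many membership and equivalence queries. For targets with $n$ states over a fixed alphabet, conjectures with at most $n+d$ states, where $d=o(n)$, force $2^{\Omega(n/(d+1))}$ queries. Conjectures with $n^{1+o(1)}$ states still force superpolynomially many. The bounds are unconditional and hold for randomized learners with unlimited computing power. They survive partial equivalence queries and shortest counter-examples (with ties broken by the teacher), provided the thresholds of the conjectures are at most $d$ and $n/10$, respectively. As a consequence, the polynomial query bound stated for the SAT-based learner MinOCA fails for some teachers that return shortest counter-examples.

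## 1 Introduction

This paper asks how small the conjectures of an efficient learner for *visibly one-counter automata* (VCAs) can be. A VCA is a deterministic finite automaton with a counter that is operated by the input: each symbol is declared in advance to increment, decrement or keep the counter. The automaton can tell counter values apart up to a fixed *threshold*, and it accepts only when the counter is back at zero [3].

For finite automata the answer is the best possible. Angluin's algorithm [1] asks polynomially many queries, and none of its conjectures has more states than the minimal automaton of the target. Neider and Löding [14] extended the algorithm to VCAs. Their learner reconstructs an initial part of the *behavior graph*, the infinite canonical automaton of the language, and folds its periodic part into a VCA. It relies on *partial equivalence queries*, which compare a conjecture with the target on words of bounded height. For a graph of width $K$ and period $k$ the folded automaton has $K\cdot k$ states, although only $K$ states are evidently necessary. They also show that the behavior graph need not be the configuration graph of any VCA with a given threshold. This explains the overhead of their construction, but leaves open whether another learner could avoid it.

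Later work has concentrated on this overhead. Bruyère, Pérez and Staquet [5] carried the method over to real-time one-counter automata. Mathew, Penelle and Sreejith [10] observed that the period can be exponential in the number of states. They proposed the learner MinOCA, which uses a SAT solver to keep every conjecture at most as large as the target, and stated that it needs only polynomially many queries when counter-examples are minimal. The same authors then learned deterministic one-counter automata in polynomial time from minimal counter-examples, using conjectures that are polynomially larger than the target [11]. The known general obstacle to small conjectures is computational: minimization is NP-complete for visibly pushdown automata [7] and for VCAs [12]. This does not limit a learner with a SAT solver, and we know of no earlier superpolynomial lower bound on the number of queries.

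We prove two such bounds, for targets with $n$ states and threshold $0$ over a fixed alphabet.

- Conjectures with at most $n+d$ states require $2^{\lfloor n/(18(d+1))\rfloor-1}-1$ queries for $n\ge1000$ (Theorem 1). For constant $d$, trying all automata one after the other is therefore optimal up to a factor $O(\log n)$ in the exponent.
- Conjectures with at most $\rho n$ states, where $2\le\rho\le n^{1/60}$, require $n^{\Omega(\log n/\log\rho)}$ queries (Theorem 2). So a polynomial number of queries is possible only with a polynomial overhead in the number of states.

With membership and equivalence queries, both bounds allow conjectures of any threshold. If the thresholds are at most $d$ and $n/10$, respectively, they also hold with partial equivalence queries and shortest counter-examples. The first bound transfers to the setting of [10] and contradicts the query bound stated there, when "minimal" means "of minimum length" and the teacher may break ties (Corollary 1). Only the conjectures are restricted; the final output may have any size.

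We also show that neither the restriction on thresholds nor the freedom to break ties can simply be dropped. In particular, for conjectures with $n$ states and threshold $n^4$, partial equivalence queries reduce the number of queries from exponential to polynomial.

Both proofs construct a language that no small VCA accepts, although many small VCAs almost accept it and rarely err on the same word. The step from such a language to a lower bound is the classical adversary argument of Angluin [2], which underlies the theory of certificates [8, 9] (see also [6]). Our automata save states by letting different counter values use the same states, much as several languages share a transition graph in the *immersions* of [7]. In the first example this sharing creates a combination lock in the sense of Moore [13]. The main point is that a lock of this kind is forced in every small automaton, while its combination is arbitrary.

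Section 2 fixes notation and provides a tool for counting states. Section 3 contains the two examples, the lower bounds and their limits. Section 4 lists open questions.

## 2 Definitions and Notation

We use one alphabet $\Sigma$ with nine symbols: the *call* $c$, the *return* $r$, and the *internal* symbols $0,1,z,a_0,a_1,b_0,b_1$. Words over $\{0,1\}$ are called *binary*, and $\Gamma=\Sigma\setminus\{0,1\}$.

The *counter value* $\mathsf{cv}(w)$ is the number of calls in $w$ minus the number of returns. The *height* of $w$ is the largest counter value of a prefix. The set $\Sigma^*_{\ge0}$ consists of the words none of whose prefixes has a negative counter value. Such a word is *well-matched* if its counter value is $0$. For $u\in\Sigma^*_{\ge0}$ we write $u{\downarrow}=u\,r^{\mathsf{cv}(u)}$. If $u$ is a prefix of a well-matched word $w$, then $|u{\downarrow}|\le|w|$.

**Visibly One-Counter Automata.** We follow [3, 14].

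**Definition 1.** *A VCA with* threshold $m$*, or $m$-VCA, is a tuple $\mathcal B=(Q,\Sigma,q_0,\delta_0,\dots,\delta_m,F)$ with a finite state set $Q$, an initial state $q_0$, final states $F\subseteq Q$, and functions $\delta_i\colon Q\times\Sigma\to Q$. The state $\mathcal B(u)$ reached by $u\in\Sigma^*_{\ge0}$ is given by $\mathcal B(\varepsilon)=q_0$ and $\mathcal B(u\gamma)=\delta_{\min(\mathsf{cv}(u),m)}(\mathcal B(u),\gamma)$. The language $L(\mathcal B)$ consists of the well-matched words $w$ with $\mathcal B(w)\in F$.*

Two consequences are used throughout. Suppose that $\mathcal B(u)=\mathcal B(v)$.

- **(F1)** If $\mathsf{cv}(u)=\mathsf{cv}(v)$, then $uy\in L(\mathcal B)\Leftrightarrow vy\in L(\mathcal B)$ for every word $y$.
- **(F2)** If $\mathsf{cv}(u),\mathsf{cv}(v)\ge m$, then $\mathcal B(uy)=\mathcal B(vy)$ for every word $y$ of internal symbols.

We call $\mathcal B$ *$(h,\ell)$-correct* for a language $L$ if $L(\mathcal B)$ and $L$ contain the same words of height at most $h$ and length at most $\ell$.

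**Skeletons and Tags.** Words with different counter values cannot be separated by a common accepting suffix, so the usual Nerode argument does not keep their states apart. The following construction does.

A *skeleton* is a partial deterministic automaton over $\Gamma$ without final states. Its states are called *positions*. Let $P$ be an odd number larger than the number of positions, and identify the positions with distinct nonzero elements of $\mathbb Z_P$. We extend the skeleton to a complete automaton $\mathcal T$ over $\Sigma$ with state set $\mathbb Z_P$ and the same initial state:

- A symbol $i\in\{0,1\}$ maps $\tau$ to $2\tau+i$.
- A symbol of $\Gamma$ acts as in the skeleton where this is defined, and leaves the state unchanged elsewhere.

The state that $\mathcal T$ reaches on $w$ is $\mathsf{tag}(w)$. Let $Z$ be the set of well-matched words with tag $0$, and let $\nu=\lceil\log_2P\rceil$.

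A binary word of length $j$ acts as $\tau\mapsto2^j\tau+x$, where $x$ is the number it represents. This map is a bijection. If $j\ge\nu$, any given tag is sent to any other by some binary word of length $j$. Symbols of $\Gamma$ fix $0$ and map nonzero tags to nonzero tags. In particular, no word that has a run in the skeleton belongs to $Z$.

A $0$-VCA $\mathcal A$ over $\Gamma$ with a partial transition function *lies over* the skeleton if some map $\pi$ from states to positions preserves the initial state and all transitions of $\mathcal A$.

**Lemma 1.** *If $\mathcal A$ has $\Lambda$ states and lies over the skeleton, then $L(\mathcal A)\cap Z=\emptyset$, and $L(\mathcal A)\cup Z$ is accepted by a $0$-VCA with $\Lambda+P$ states.*

*Proof (of Lemma 1).* Every word with a run in $\mathcal A$ has a run in the skeleton, which gives the first claim. For the second, take the disjoint union of $\mathcal A$ and $\mathcal T$, start in $\mathcal A$, and make $0$ an additional final state. Direct each missing transition from $q$ on $\gamma$ to the $\gamma$-successor of $\pi(q)$ in $\mathcal T$. A word whose run leaves $\mathcal A$ then ends in its tag. □

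The next lemma says that a small VCA has to know the tag, whatever the counter value is.

**Lemma 2.** *Let $G\subseteq\Gamma^*$ and $L=G\cup Z$. Let $\kappa\ge2$ be such that $2^i-1$ is invertible modulo $P$ for $1\le i<\kappa$. Let $\mathcal B$ be an $m$-VCA with fewer than $\kappa P$ states that is $(h,\ell)$-correct for $L$. Call $u\in\Sigma^*_{\ge0}$ a* probe *if its height is at most $h$, $\mathsf{cv}(u)\ge m$, and $|u{\downarrow}|\le\ell-2\nu-\kappa$. Then probes with different tags reach different states of $\mathcal B$.*

*Proof (of Lemma 2).* Suppose that $u,v$ are probes with $\mathcal B(u)=\mathcal B(v)$ and $\Delta=\mathsf{tag}(v)-\mathsf{tag}(u)\ne0$. For $0\le i<\kappa$ and $\tau\in\mathbb Z_P$, choose a binary word $y$ of length $\nu+i$ with $\mathsf{tag}(uy)=\tau$. Then
$$(\mathsf{tag}(uy),\mathsf{tag}(vy))=(\tau,\ \tau+2^{\nu+i}\Delta).$$
These $\kappa P$ pairs are distinct by the assumption on $\kappa$.

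Two of the chosen words, say $y$ and $y'$, satisfy $\mathcal B(uy)=\mathcal B(uy')$. By (F2), also $\mathcal B(vy)=\mathcal B(vy')$. For one of the words $w\in\{u,v\}$, the tags of $wy$ and $wy'$ differ. Choose a binary word $y''$ of length $\nu$ with $\mathsf{tag}(wyy'')=0$. Then $\mathsf{tag}(wy'y'')\neq0$.

Thus $(wyy''){\downarrow}\in Z$. The word $(wy'y''){\downarrow}$ is not in $Z$, and it is not in $G$ because it contains a binary symbol. Both words have height at most $h$ and length at most $\ell$, but by (F1) $\mathcal B$ treats them alike. This is a contradiction. □

**Storing an Index in the Counter.** Both of our skeletons begin in the same way. Let $k\ge2$ and let $H$ be a positive multiple of $k$. The *selector* has the $H+k-1$ positions $U_0,\dots,U_{H-1}$ and $V_0,\dots,V_{k-1}$, where $V_{k-1}=U_{H-1}$. It starts in $U_0$ and has the transitions
$$U_i\xrightarrow{c}U_{(i+1)\bmod H},\qquad V_j\xrightarrow{r}V_{j-1}\quad(j\ge1).$$
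Call $h\in\mathbb N$ a *peak* if $h\equiv-1\pmod H$. The words leading to $V_j$ are exactly the words $e_{h,j}=c^hr^{k-1-j}$, where $h$ is a peak. They satisfy
$$\mathsf{cv}(e_{h,j})=h-k+1+j\equiv j\pmod k,\qquad|e_{h,j}{\downarrow}|=2h.$$
So $e_{h,j}$ stores $j$ in the counter, while the height and length of $e_{h,j}{\downarrow}$ do not depend on $j$.

## 3 Learning with Small Conjectures

### 3.1 The Learning Framework

Let $\mathcal C_n$ be the class of languages accepted by $0$-VCAs over $\Sigma$ with at most $n$ states. The learner knows $n$ and has to identify a target $L\in\mathcal C_n$. It may use randomness and unlimited computation. We consider two kinds of teachers.

- An *ordinary teacher* answers membership and equivalence queries. On an equivalence query with a wrong conjecture $\mathcal B$, it returns any word of the symmetric difference $L\triangle L(\mathcal B)$.
- A *strong teacher* also answers partial equivalence queries. Such a query consists of a conjecture and a bound $t$, and it is an equivalence query restricted to words of height at most $t$. For both kinds of equivalence queries, a strong teacher returns a shortest counter-example. It may choose among those of equal length.

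Certain VCAs are declared *admissible*. A run of the learner is *successful* if all its conjectures are admissible and it ends with a description of $L$ in any form. We say that *at least $q$ queries are needed* if no learner that asks fewer than $q$ queries succeeds with probability at least $1/2$ for every target and every teacher of the given kind.

The next lemma is the standard adversary argument, adapted to strong teachers.

**Lemma 3.** *Let $L$ be a set of well-matched words. Let $(L_s)_{s\in S}$ be a nonempty finite family in $\mathcal C_n$, each member of which is accepted by an admissible VCA. Assume that*

1. *every word lies in $L\triangle L_s$ for at most $\eta|S|$ indices $s$, and*
2. *no admissible VCA accepts $L$.*

*Then at least $1/(2\eta)-1$ queries are needed with ordinary teachers. The same holds with strong teachers if, in addition, there are $h$ and $\ell$ such that*

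3. *all words in the sets $L\triangle L_s$ have height at least $h$ and length at least $\ell$, and no admissible VCA is $(h,\ell)$-correct for $L$.*

*Proof (of Lemma 3).* Fix a *reference teacher* that answers according to $L$ and returns shortest counter-examples. Let the teacher for $L_s$ give the reference answer whenever this is a legal answer for $L_s$, and some fixed legal answer otherwise.

Consider a learner with a budget of $q$ queries, and fix its random choices. Run it against the reference teacher until it stops, exceeds its budget, or submits an inadmissible conjecture. Mark every word asked in a membership query and every counter-example. If the learner outputs a language $O\ne L$, also mark one word of $O\triangle L$. By condition 1, for all but a fraction $(q+1)\eta$ of the indices $s$, no marked word lies in $L\triangle L_s$. Fix such an $s$.

We check that all answers were legal for $L_s$. This is clear for membership queries. By condition 2, each equivalence query received a counter-example, and it is also one for $L_s$.

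For strong teachers, consider a query with height bound $t$, where $t=\infty$ for a full equivalence query. If $t<h$, then $L$ and $L_s$ agree on all relevant words. If $t\ge h$, then by condition 3 the reference teacher returned a counter-example of length at most $\ell$. It is a counter-example for $L_s$, and a shortest one, because $L$ and $L_s$ agree on all words shorter than $\ell$.

Hence the learner behaves in the same way with the teacher for $L_s$. Its output, if any, is not $L_s$: we have $L_s\ne L$ by condition 2, and an output $O\ne L$ differs from $L_s$ on the marked word. Averaging over the random choices gives an $s$ for which the success probability is at most $(q+1)\eta$. □

### 3.2 A Ring with a Hidden Combination

Let $k,D\ge2$ and $H=kD$. Indices $j$ are taken modulo $k$ and represented by $0,\dots,k-1$. The *ring skeleton* extends the selector by positions $(j,i)$ for $1\le i\le D$ and positions $R_j$. Its new transitions, for $\sigma\in\{0,1\}$, are
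$$V_j\xrightarrow{z}(j,1),\qquad(j,i)\xrightarrow{z}(j,i+1)\quad(i<D),$$
$$(j,D)\xrightarrow{a_\sigma}(j+1,1),\qquad(j+1,D)\xrightarrow{b_\sigma}R_j,\qquad R_j\xrightarrow{r}R_{j-1}.$$
Put $\alpha_\sigma=a_\sigma z^{D-1}$ and
$$G=\{(e_{h,j}\,z^D\,\alpha_\sigma\,b_\sigma){\downarrow}\mid h\text{ a peak},\ 0\le j<k,\ \sigma\in\{0,1\}\}.$$

The path $(j,1),\dots,(j,D)$ has three tasks. It counts the block $z^D$ for index $j$, and it remembers $\sigma=0$ or $\sigma=1$ for index $j-1$. The last two tasks need separate copies of the path. The first task can be put on either of these copies, and we record the choice in a bit $s_j$.

Formally, for $s=(s_0,\dots,s_{k-1})\in\{0,1\}^k$, the automaton $\mathcal A_s$ arises from the skeleton by replacing each position $(j,i)$ with two states $(j,i,0)$ and $(j,i,1)$. The transitions involving these states are
$$V_j\xrightarrow{z}(j,1,s_j),\qquad(j,i,\sigma)\xrightarrow{z}(j,i+1,\sigma)\quad(i<D),$$
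$$(j,D,s_j)\xrightarrow{a_\sigma}(j+1,1,\sigma),\qquad(j+1,D,\sigma)\xrightarrow{b_\sigma}R_j.$$
The only final state is $R_0$. The automaton lies over the skeleton, and its number of states is
$$\Lambda=(H+k-1)+2kD+k=3kD+2k-1.$$

**Lemma 4.** *We have $G\subseteq L(\mathcal A_s)$. Every word in $L(\mathcal A_s)\setminus G$ has height at least $H-1$ and length at least*
$$\ell_0=2(H-1)+(k+2)D+1,$$
*and it is accepted by no $\mathcal A_{s'}$ with $s'\ne s$.*

*Proof (of Lemma 4).* A well-matched word whose run ends in one of the states $R_i$ has the form
$$(e_{h,j}\,z^D\,\alpha_{\sigma_1}\cdots\alpha_{\sigma_p}\,b_\sigma){\downarrow}$$
with $p\ge0$. The symbol $b_\sigma$ leads to $R_{j+p-1}$, and the number of subsequent returns is congruent to $j$ modulo $k$. So acceptance requires $p\equiv1\pmod k$, and in particular $p\ge1$. For such $p$, the run exists exactly if $\sigma=\sigma_p$ and $\sigma_i=s_{j+i}$ for $1\le i<p$.

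The case $p=1$ gives exactly $G$. Otherwise $p\ge k+1$, so the word determines $j$ and all bits of $s$. Its height is $h\ge H-1$ and its length is $2h+(p+1)D+1\ge\ell_0$. □

Thus $\mathcal A_s$ errs only on words that go once around the ring and guess all of $s$. The next lemma shows that avoiding such errors costs $D$ further states, up to the states that a threshold can replace.

**Lemma 5.** *Let $P\ge\Lambda+D$ be odd with $4\nu+2\le kD$, and let $L=G\cup Z$. Let $\mathcal B$ be an $m$-VCA, and let $\beta\ge0$ be a multiple of $H$ such that $\mu=\max(0,m-\beta)<D$. Put*
$$h=\beta+H-1,\qquad\ell=2h+(k+2)D+1.$$
*If $\mathcal B$ is $(h,\ell)$-correct for $L$, then it has at least $\Lambda+P+D-\mu$ states.*

We first account for $P+\Lambda-\mu$ states. With fewer than $D$ states to spare, the automaton must share states on every path of the ring, and this closes a cycle.

*Proof (of Lemma 5).* Assume that $\mathcal B$ has fewer than $\Lambda+P+D-\mu\le2P$ states. Then Lemma 2 applies with $\kappa=2$. Since $kD\ge4\nu+2$, a word $u\in\Sigma^*_{\geq 0}$ of height at most $h$ with $\mathsf{cv}(u)\ge m$ is a probe whenever $|u{\downarrow}|\le2h+2D+1+2\nu$. We also note that
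$$h-k+1=\beta+k(D-1)\ge\beta+\mu\ge m.\tag{1}$$

*Step 1: one state for each tag.* For $m\le i\le h$ and $\tau\in\mathbb Z_P$, choose a binary word $y_{i,\tau}$ of length $\nu$ with $\mathsf{tag}(c^iy_{i,\tau})=\tau$. By Lemma 2, the $P$ nonempty sets
$$\{\mathcal B(c^iy_{i,\tau})\mid m\le i\le h\},\qquad\tau\in\mathbb Z_P,$$
are pairwise disjoint. There are fewer than $2P$ states, so for some $\tau_0$ this set has a single element.

For each $\tau$, choose a binary word $y_\tau$ of length $\nu$ that sends $\tau_0$ to $\tau$, and put $w_{i,\tau}=c^iy_{i,\tau_0}y_\tau$. This is a probe with tag $\tau$ and counter value $i$. By (F2), the state $q_\tau=\mathcal B(w_{i,\tau})$ does not depend on $i$.

*Step 2: live words need other states.* Call $u$ *live* if $\mathsf{cv}(u)\ge m$ and $uy\in G$ for some $y$ such that $uy$ has height $h$. Then $|uy|=2h+2D+1$, so $u$ is a probe. Let $i=\mathsf{cv}(u)$ and $\tau=\mathsf{tag}(u)$.

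The word $w_{i,\tau}y$ has the same nonzero tag as $uy$ and contains a binary symbol, so it is not in $L$. Its height is at most $h$ and its length is at most $|uy|+2\nu\le\ell$. By (F1), $\mathcal B(u)\ne q_\tau$.

Let $N_\tau$ be the number of states reached by live words with tag $\tau$. By Lemma 2, $\mathcal B$ has at least $P+\sum_\tau N_\tau$ states.

*Step 3: counting.* Put $x_j=e_{h,j}z^D$. By (1), the words $e_{h,j}$ have counter value at least $m$. We find the following live words.

- For $\mu\le i<H$, the word $c^{\beta+i}$ has tag $U_i$.
- The word $e_{h,j}$ has tag $V_j$.
- The word $x_{k-1}\alpha_0b_0r^{k-1-j}$ has tag $R_j$.
- The two words $x_{j-1}a_0z^{i-1}$ and $x_{j-1}a_1z^{i-1}$ have tag $(j,i)$.

The last two words reach different states by (F1), because $(x_{j-1}\alpha_0b_0){\downarrow}\in L$ and $(x_{j-1}\alpha_1b_0){\downarrow}\notin L$. Altogether this contributes $\Lambda-\mu$ to $\sum_\tau N_\tau$.

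If some $j$ had $N_{(j,i)}\ge3$ for all $i$, we would obtain $D$ more states, contrary to our assumption. So for every $j$ there is an $i$ with $N_{(j,i)}=2$. The word $e_{h,j}z^i$ is also live and has tag $(j,i)$. Hence it reaches the same state as $x_{j-1}a_{s_j}z^{i-1}$ for some bit $s_j$. Appending $z^{D-i}$ and using (F2) gives
$$\mathcal B(x_j)=\mathcal B(x_{j-1}\alpha_{s_j})\qquad\text{for all }j.\tag{2}$$

*Step 4: closing the ring.* By (2), (F2) and induction, $\mathcal B(x_0\alpha_{s_1}\cdots\alpha_{s_j})=\mathcal B(x_j)$ for $j=0,\dots,k$, where $s_k=s_0$ and $x_k=x_0$. For $j=k$, (F1) shows that $\mathcal B$ treats the words
$$(x_0\,\alpha_0b_0){\downarrow}\qquad\text{and}\qquad(x_0\,\alpha_{s_1}\cdots\alpha_{s_k}\,\alpha_0b_0){\downarrow}$$
alike. The first is in $G$. The second is not in $G$, and it is not in $Z$ because it has a run in the skeleton. Both have height $h$ and length at most $\ell$, which is a contradiction. □

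### 3.3 Sharing a Long Path

In the ring, a few additional states remove all errors. Our second example makes the repair expensive. Groups of indices share one long path, and every large group causes errors.

Let $n$ be sufficiently large and let $2\le\rho\le n^{1/60}$. All estimates below are uniform in $\rho$. Put $\lambda=\log n/\log\rho$, so that $60\le\lambda\le\log_2n$, and
$$\theta=\lfloor\lambda/60\rfloor,\qquad W=\lfloor\lambda\rfloor+2,\qquad g=\lceil8\rho^2W\rceil,$$
$$N=\lceil n^{1/5}\rceil,\qquad k=Ng,\qquad M=\lfloor n/(4N)\rfloor.$$
Then $\theta\ge1$, $W\le121\theta$, and $n^{1/5}\le k=O(n^{7/30}\log n)$. Let $H$ be the multiple of $k$ with $n/10+k\le H<n/10+2k$.

Let $\kappa=\lfloor4\rho\rfloor+1$. Choose a prime $P$ with $n/4<P\le n/2$ that divides none of the numbers $2^i-1$ for $1\le i<\kappa$. Such a prime exists: these numbers have fewer than $\kappa^2=O(n^{1/30})$ prime divisors in total, and the interval contains $\Omega(n/\log n)$ primes.

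The skeleton extends the selector by positions $T_1,\dots,T_M$. Its new transitions are $V_j\xrightarrow{z}T_1$ for all $j$, $T_i\xrightarrow{z}T_{i+1}$ for $i<M$, and loops at $T_M$ on $a_0$, $a_1$ and $r$. It has $n/10+o(n)<P$ positions.

For $Y\subseteq\{0,\dots,k-1\}$, let $y_Y=a_{\sigma_0}\cdots a_{\sigma_{k-1}}$, where $\sigma_i=1$ exactly if $i\in Y$. In this subsection,
$$G=\{(e_{h,j}\,z^M\,y_Y){\downarrow}\mid h\text{ a peak},\ |Y|\le W,\ j\in Y\},\qquad L=G\cup Z.$$
Let $\Pi$ be a partition of $\{0,\dots,k-1\}$ into $N$ blocks of size $g$. Let $G_\Pi$ consist of those words of $G$ in which the block containing $j$ has at most $\theta$ elements in common with $Y$. Put $L_\Pi=G_\Pi\cup Z$.

**Lemma 6.** *Each $L_\Pi$ belongs to $\mathcal C_n$. Every word lies in $L\triangle L_\Pi$ for at most a fraction $n^{-\theta/6}$ of the partitions $\Pi$. All words in $L\triangle L_\Pi$ have height at least $H-1$ and length at least $2(H-1)+M+k$.*

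*Proof (of Lemma 6).* We build an automaton for $G_\Pi$ that lies over the skeleton. It has one copy of the path $T_1,\dots,T_M$ for each block $C$, entered from all $V_j$ with $j\in C$. While reading $y_Y$ it stores:

- the block $C$;
- the number of symbols read and the number of occurrences of $a_1$;
- the part of $Y\cap C$ seen so far.

A transition is missing if it would exceed the bound $W$ or the bound $\theta$. After $k$ symbols the automaton counts returns modulo $k$, and it accepts if the count lies in $Y\cap C$. On a well-matched word this count is $j$, so the language is $G_\Pi$. All states after the paths are mapped to $T_M$.

A block has at most
$$(3g/\theta)^\theta\le(27\cdot121\,\rho^2)^\theta\le\rho^{14\theta}\le n^{7/30}$$
subsets with at most $\theta$ elements. So there are $O(NkWn^{7/30})=o(n)$ states after the paths. By Lemma 1, $L_\Pi$ is accepted by a $0$-VCA with
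$$H+k-1+NM+o(n)+P\le0.85\,n+o(n)\le n$$
states.

We have $L\triangle L_\Pi=G\setminus G_\Pi$, which gives the bounds on height and length. A word of $G$ lies outside $G_\Pi$ only if at least $\theta$ elements of $Y\setminus\{j\}$ are in the block of $j$. For uniformly random $\Pi$, any $\theta$ fixed elements different from $j$ are all in this block with probability at most $N^{-\theta}$. The required fraction is therefore at most
$$\binom W\theta N^{-\theta}\le(363/N)^\theta\le n^{-\theta/6}.\qquad\square$$

**Lemma 7.** *Let $\mathcal B$ be an $m$-VCA with at most $\rho n$ states, and let $h$ be a peak with $h-k+1\ge m$. Then $\mathcal B$ is not $(h,2h+M+k)$-correct for $L$.*

*Proof (of Lemma 7).* Assume that it is. We have $\rho n<\kappa P$ and $2\nu+\kappa\le k$. So Lemma 2 applies, and the words $e_{h,j}z^i$ with $1\le i\le M$ are probes with tag $T_i$. The $M$ sets
$$\{\mathcal B(e_{h,j}z^i)\mid0\le j<k\},\qquad1\le i\le M,$$
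are therefore pairwise disjoint, and one of them has at most $\rho n/M\le8\rho N$ elements. For this $i$, there is a set $J$ of at least $k/(8\rho N)\ge\rho W$ indices $j$ for which $e_{h,j}z^i$ reaches the same state.

By (F2), the state $q_Y=\mathcal B(e_{h,j}z^My_Y)$ does not depend on the choice of $j\in J$. Let $Y\ne Y'$ be subsets of $J$ of size $W$, and pick $j\in Y\setminus Y'$. Then $(e_{h,j}z^My_Y){\downarrow}\in L$ and $(e_{h,j}z^My_{Y'}){\downarrow}\notin L$. Both words have height $h$ and length $2h+M+k$, so $q_Y\ne q_{Y'}$ by (F1). Hence $\mathcal B$ has at least
$$\binom{|J|}{W}\ge(|J|/W)^W\ge\rho^W>\rho^{\lambda+1}=\rho n$$
states, a contradiction. □

### 3.4 Complexity of Learning

We now combine the examples with Lemma 3.

**Theorem 1.** *Let $n\ge1000$ and $d\ge0$ be integers. To learn $\mathcal C_n$, at least*
$$2^{\lfloor n/(18(d+1))\rfloor-1}-1$$
*queries are needed in each of the following settings:*

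- *(a) the teacher is ordinary, and conjectures have at most $n+d$ states and any threshold;*
- *(b) the teacher is strong, and conjectures have at most $n+d$ states and threshold at most $d$.*

Taking $d=1$ covers conjectures with the usual zero test. In the other direction, $|\mathcal C_n|=2^{O(n\log n)}$, and this many equivalence queries trivially suffice.

*Proof (of Theorem 1).* Use the ring with $D=2d+2$ and $k=\lfloor n/(9D)\rfloor$. If $k\le1$ there is nothing to prove. Otherwise $n/18\le kD\le n/9$ and $\Lambda\le4kD-1$.

Let $P$ be the odd number among $n-\Lambda$ and $n-\Lambda-1$. Then $P\ge5kD\ge\Lambda+D$. Since $n\ge1000$, we also have $4\nu+2\le n/18\le kD$.

Let $L=G\cup Z$ and $L_s=L(\mathcal A_s)\cup Z$. By Lemma 1, $L_s$ is accepted by a $0$-VCA with at most $n$ states, which is admissible. By Lemma 4, condition 1 of Lemma 3 holds with $\eta=2^{-k}$. For $\mu\le d$, the number of states required by Lemma 5 is
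$$\Lambda+P+D-\mu\ge(n-1)+(2d+2)-d>n+d.$$

For (a), given a conjecture with threshold $m$, let $\beta$ be the least multiple of $H$ with $\beta\ge m$. Then $\mu=0$, and Lemma 5 gives condition 2. For (b), take $\beta=0$, so that $\mu=m\le d$. Lemmas 4 and 5 give conditions 2 and 3 with height $H-1$ and length $\ell_0$. □

The bound does not come from long counter-examples. In this proof, the reference teacher answers a conjecture of threshold $m$ with a word of length at most $2m+n$.

Next we turn to the setting of [10]. A *deterministic real-time one-counter automaton* (DROCA) has one transition function for counter value zero and one for positive values. Each transition chooses how to change the counter, and acceptance is by final state alone. The teacher answers membership queries and queries for the counter value reached on a word. On an equivalence query it returns a shortest word on which conjecture and target differ in acceptance or in counter value. As before, it may break ties.

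**Corollary 1.** *In this setting, learning DROCAs with at most $n$ states over ten symbols, using conjectures with at most $n$ states, needs $2^{\Omega(n)}$ queries.*

*Proof (of Corollary 1).* Take the languages $L$ and $L_s$ from the proof of Theorem 1, with $n-2$ in place of $n$ and with $d=2$. Add an end marker $\#$ to the alphabet. Turn the $0$-VCA for $L_s$ into a DROCA by adding a rejecting sink and a new state $f$, which is the only final state:

- The symbol $\#$ leads to $f$ from a formerly final state with counter value zero, and to the sink in all other cases.
- A return at counter value zero leads to the sink, as does every symbol read in $f$.
- In all states, $c$ increments the counter, $r$ decrements it if it is positive, and the other symbols keep it.

This DROCA has at most $n$ states and accepts $L_s\#$. Its counter values do not depend on $s$. Let the reference teacher answer according to $L\#$ and these counter values.

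Suppose that a conjecture with at most $n$ states agrees with this reference, in acceptance and counter value, on all words of length at most $\ell_0+1$. Forget its counter instructions, and declare a state final if reading $\#$ there at counter value zero leads to a final state. This gives a $1$-VCA with at most $(n-2)+2$ states that is $(H-1,\ell_0)$-correct for $L$, contradicting Lemma 5.

So every conjecture has a reference counter-example of length at most $\ell_0+1$. The languages $L\#$ and $L_s\#$ agree on all shorter words, and each word separates them for at most one $s$. Answers to counter value queries are legal for all $s$. The proof of Lemma 3 now applies with $\eta=2^{-k}$, where $k=\lfloor(n-2)/54\rfloor$. □

The conjectures of MinOCA have at most as many states as the target [10, Lemma 7]. It therefore asks exponentially many queries for some target and some teacher returning shortest counter-examples, whichever minimal automata its SAT solver finds.

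**Theorem 2.** *Let $n$ be sufficiently large and $2\le\rho\le n^{1/60}$. Put $\theta=\lfloor\log n/(60\log\rho)\rfloor$. To learn $\mathcal C_n$, at least*
$$\tfrac12\,n^{\theta/6}-1$$
*queries are needed in each of the following settings:*

- *(a) the teacher is ordinary, and conjectures have at most $\rho n$ states and any threshold;*
- *(b) the teacher is strong, and conjectures have at most $\rho n$ states and threshold at most $n/10$.*

Thus conjectures with $O(n)$ states need $n^{\Omega(\log n)}$ queries, and conjectures with $n^{1+o(1)}$ states need $n^{\omega(1)}$ queries.

*Proof (of Theorem 2).* Apply Lemma 3 to $L$ and the family $(L_\Pi)$ of Section 3.3. By Lemma 6, the languages $L_\Pi$ have admissible automata and condition 1 holds with $\eta=n^{-\theta/6}$. Lemma 7, applied with a sufficiently large peak, gives condition 2.

In setting (b), the peak $h=H-1$ satisfies $h-k+1\ge n/10\ge m$. So Lemmas 6 and 7 give condition 3 with height $H-1$ and length $2(H-1)+M+k$. □

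### 3.5 The Role of Thresholds and Ties

Part (b) of each theorem restricts the thresholds and lets the teacher break ties. We show that the theorems fail if either assumption is removed.

**Proposition 1.** *With partial equivalence queries, $\mathcal C_n$ can be learned using conjectures with at most $n$ states and threshold $n^4$. The learner asks $O(n^5)$ partial equivalence queries and a number of membership queries that is polynomial in $n$ and in the length of the longest counter-example.*

By Theorem 1(a), the same conjectures need $2^{\Omega(n)}$ queries with an ordinary teacher, even when the counter-examples forcing this have length $O(n^4)$. For these conjectures, the partial equivalence queries of [14] are therefore provably indispensable.

*Proof (of Proposition 1).* We use the inner procedure of [14, Section 3.3 and Lemma 6]. For a target of width $K$ and a bound $t$, it finds a finite automaton that agrees with the target on all words of height at most $t$. It asks $O(Kt)$ partial equivalence queries and polynomially many membership queries. The states of each conjecture are classes of words with equal counter value, at most $K$ for each value.

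Here the width is the largest number of Nerode classes among words of one counter value, so $K\le n$ by (F1). Numbering the classes separately for each counter value turns every conjecture into a $t$-VCA with at most $n$ states and the same behavior up to height $t$. Run the procedure with $t=n^4$. Then output any $0$-VCA with at most $n$ states that agrees with the result up to height $t$.

It remains to see that two inequivalent $0$-VCAs with at most $n$ states differ on a word of height at most $n^4$. This is the usual pumping argument. Take a shortest word on which they differ and fix a highest point. For each counter value up to the height, record the states of both automata at its last occurrence up to that point and at its first occurrence from that point on. If the height exceeded $n^4$, two values would have the same record. Deleting the two factors between them would give a shorter word on which the automata differ. □

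The second observation concerns teachers that return least counter-examples, studied for finite automata in [4]. It is a standard halving argument.

**Proposition 2.** *If the teacher always returns the length-lexicographically least counter-example, then $\mathcal C_n$ can be learned with $O(n\log n)$ equivalence queries, using $0$-VCAs with at most $n$ states.*

*Proof (of Proposition 2).* Let $V\subseteq\mathcal C_n$ be the set of remaining candidates. Go through the words in length-lexicographic order. At each word, split the current set according to membership of that word and keep a larger part. Stop when one language is left, and conjecture it.

If the least counter-example is $w$, then the target belongs to the part that was discarded at $w$. This part has at most $|V|/2$ elements and becomes the new set of candidates. Since $|\mathcal C_n|=2^{O(n\log n)}$, the claim follows. □

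## 4 Conclusion

With membership and equivalence queries, a learner for visibly one-counter automata needs exponentially many queries if its conjectures have no more states than the target. It needs superpolynomially many if they are larger by a factor $n^{o(1)}$. For small thresholds, neither partial equivalence queries nor shortest counter-examples with arbitrary ties change this. An overhead of the kind found in the conjectures of Neider and Löding is thus necessary for reasons of information, independently of the hardness of minimization.

The exact trade-off remains open. We do not know whether, for every fixed $\epsilon>0$, conjectures with $n^{1+\epsilon}$ states allow polynomially many queries, or whether conjectures with $O(n)$ states allow quasi-polynomially many. For conjectures with $n$ states, a logarithmic factor separates the exponents of the lower and the upper bound.

## References

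1. D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 75(2):87–106, 1987.
2. D. Angluin. Queries and concept learning. *Mach. Learn.*, 2(4):319–342, 1988.
3. V. Bárány, C. Löding, and O. Serre. Regularity problems for visibly pushdown languages. In *Proceedings of STACS 2006*, volume 3884 of *LNCS*, pages 420–431. Springer, 2006.
4. A. Birkendorf, A. Böker, and H. U. Simon. Learning deterministic finite automata from smallest counterexamples. *SIAM J. Discrete Math.*, 13(4):465–491, 2000.
5. V. Bruyère, G. A. Pérez, and G. Staquet. Learning realtime one-counter automata. In *Proceedings of TACAS 2022*. arXiv:2110.09434.
6. H. Chase and J. Freitag. Bounds in query learning. In *Proceedings of COLT 2020*. arXiv:1904.10122.
7. O. Gauwin, A. Muscholl, and M. Raskin. Minimization of visibly pushdown automata is NP-complete. *Log. Methods Comput. Sci.*, 16(1), 2020.
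8. T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *Proceedings of COLT 1995*.
9. L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *J. ACM*, 43(5):840–862, 1996.
10. P. Mathew, V. Penelle, and A. V. Sreejith. Learning real-time one-counter automata using polynomially many queries. In *Proceedings of TACAS 2025*. Numbering as in arXiv:2411.08815.
11. P. Mathew, V. Penelle, and A. V. Sreejith. Learning deterministic one-counter automata in polynomial time. In *Proceedings of LICS 2025*. arXiv:2503.04525.
12. J. Michaliszyn and J. Otop. Learning deterministic visibly pushdown automata under accessible stack. In *Proceedings of MFCS 2022*.
13. E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, pages 129–153. Princeton University Press, 1956.
14. D. Neider and C. Löding. Learning visibly one-counter automata in polynomial time. Technical Report AIB-2010-02, RWTH Aachen, 2010.
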